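\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{mathpazo,amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\newcommand{\HH}{\mathcal H}
\newcommand{\LL}{\mathcal L}
\newcommand{\grid}{\mathcal A}
\newcommand{\TT}{\mathcal T}
\newcommand{\jac}{\mathbf j}
\newcommand{\To}{\rightrightarrows}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\menge}[2]{\big\{#1~\big|~#2\big\}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\mnr}{mnr}
\newcommand{\Id}{\mathrm{Id}}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{{\rm\theenumi}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
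\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Signed Sums of Monotone Operators:\\ Rectifiable Graphs, Ranges with Multiplicity,\\ and Stable Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We consider linear combinations, with weights of arbitrary sign, of monotone operators on $\RR^n$. Such a combination need not be monotone, need not admit a Minty parametrization, and need not come from a potential. Our main result is that its graph is nevertheless countably $\HH^n$-rectifiable. The proof rests on a covering theorem which extends to all monotone operators the estimates of Ewald, Larman and Rogers for convex bodies and of Fu, Pokorn\'y and Rataj for differences of convex functions. We also show what becomes of the Bauschke--Moffat--Wang range theorem when negative weights are allowed. Counted with multiplicity, the range of a signed sum of maximally monotone operators has at most a dimensional constant times the volume of the unsigned sum of the ranges. For continuous operators, almost every value is attained only at isolated points of nonzero index.
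\end{abstract}

\section{Overview}

In this paper,
\begin{equation}
\text{$X=\RR^n$ carries the standard inner product $\scal{\cdot}{\cdot}$ and norm $\|\cdot\|$,}
\end{equation}
and $I=\{1,\ldots,m\}$. For monotone operators $A_i\colon X\To X$ and $\lambda\in\RR^m$, we call
\begin{equation}
A_\lambda=\sum_{i\in I}\lambda_iA_i
\end{equation}
a \emph{signed sum}. The same subscript convention is used for families of vectors, matrices and mappings.

For positive weights, both the graph and the range are well understood. The graph lies in an $n$-dimensional Lipschitz manifold, by Minty's parametrization \cite{Minty62}. Building on Br\'ezis and Haraux \cite{BH}, Bauschke, Moffat and Wang \cite[Theorems~3.15 and~4.5]{BMW} proved that
\begin{equation}\label{e:BMW}
\ran A_\lambda\approx\sum_{i\in I}\lambda_i\ran A_i
\end{equation}
for firmly nonexpansive mappings and, under a constraint qualification, for rectangular maximally monotone operators. Here $\approx$ is \emph{near equality}: the two sets have the same closure and the same relative interior. See \cite{BM,Bui} for later developments.

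The calculus of nearly convex sets in \cite[Section~2]{BMW} allows all real weights, but the results on operators require positive ones. With negative weights one obtains a far larger class. It contains all Lipschitz mappings, all differences of subdifferentials, and all differences of saddle operators. We prove the following, without rectangularity or any constraint qualification.
\begin{enumerate}
\item The part of $\gr A_\lambda$ that comes from bounded parts of the sets $\gr A_i$ can be covered by $O(\delta^{-n})$ balls of radius $\delta$ (Theorem~\ref{t:cover}).
\item The integral over $p$ of the number of solutions of $p\in A_\lambda x$ is at most a dimensional constant times the volume of $\conv\sum_{i\in I}|\lambda_i|\ran A_i$ (Theorem~\ref{t:range}).
\item Up to an $\HH^n$-null set, $\gr A_\lambda$ is covered by countably many Lipschitz images of $X$ (Theorem~\ref{t:main}).
\item If the $A_i$ are continuous, then for almost every $p$ all solutions of $A_\lambda x=p$ are isolated and have nonzero index. Thus almost every point of the range is an interior point (Theorem~\ref{t:sard}).
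\end{enumerate}

The closest earlier work concerns subdifferentials. Fu, Pokorn\'y and Rataj \cite{FPR} showed that the subdifferential graph of a difference of convex functions has locally finite $n$-dimensional Minkowski content. They refined the cap covering method of Ewald, Larman and Rogers \cite{ELR} and a construction of Pavlica and Zaj\'i\v{c}ek \cite{PZ}. That approach needs a convex body from which to cut caps. For general monotone operators we know of no earlier proof even that $\gr(A-B)$ has Hausdorff dimension at most $n$.

Section~\ref{s:jac} sets up the Jacobians of signed sums. Section~\ref{s:cells} constructs a substitute for caps out of enlargements. Section~\ref{s:cover} contains (i) and (ii), Section~\ref{s:rect} contains (iii), and Section~\ref{s:stable} contains (iv) and returns to near equality.

We follow \cite{BC} for monotone operators, \cite{Federer,Mattila,Simon} for geometric measure theory, and \cite{Deimling} for the Brouwer degree. The closed unit ball of $X$ is $\BB$, the Lebesgue measure of $S$ is $|S|$ or $\LL^n(S)$, and $\HH^d$ is Hausdorff measure. The least number of closed balls of radius $r$ that cover $S$ is $N(S,r)$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $n$, $m$ and an upper bound for the weights; they may change from line to line.

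\section{Monotone Operators and Their Jacobians}\label{s:jac}

Recall that $A\colon X\To X$ is \emph{monotone} if $\scal{p-q}{x-y}\geq0$ whenever $p\in Ax$ and $q\in Ay$. A set is \emph{nearly convex} if it lies between a convex set and the closure of that set.

\begin{fact}[Minty, Rockafellar]\label{f:mono}
{\rm (See \cite{Minty61,Minty62} and \cite[Chapters~20--25]{BC}.)}
Let $A$ and $B$ be maximally monotone on $X$. Then the following hold.
\begin{enumerate}
\item $\gr A$ is closed, the values of $A$ are convex, and $\ran A$ is nearly convex.
\item $J_A=(\Id+A)^{-1}$ is defined on $X$ and firmly nonexpansive.
\item If $\dom A\cap\inte\dom B\neq\varnothing$, then $A+B$ is maximally monotone.
\item If $\dom A$ is bounded, then $\ran A=X$.
\end{enumerate}
\end{fact}

\begin{definition}
An operator is \emph{tame} if it is maximally monotone, has domain $X$, and has bounded range.
\end{definition}

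\begin{lemma}\label{l:ext}
Let $r>0$ and let $A$ be monotone with $\ran A\subseteq r\BB$. Then $A$ has a tame extension with range in $2r\BB$.
\end{lemma}
\begin{proof}
We may assume that $\gr A\ne\varnothing$. Take a maximally monotone extension of $A^{-1}$, add the normal cone operator of $2r\BB$, and invert. Now apply Fact~\ref{f:mono}.
\end{proof}

It is tempting to control $A-B$ through the Minty parameter of $A+B$. This does not work.

\begin{example}\label{ex:nominty}
Let $n=2$ and $t>0$.
\begin{enumerate}
\item For $A=\left(\begin{smallmatrix}t^2&t\\t&1\end{smallmatrix}\right)$ and $B=\left(\begin{smallmatrix}t^2&-t\\-t&1\end{smallmatrix}\right)$, we have $\|(A-B)J_{A+B}\|\geq 2t/3$.
\item For $A=-B=\left(\begin{smallmatrix}0&-t\\t&0\end{smallmatrix}\right)$, we have $\det(A-B)=4t^2$ and $\det(\Id+A+B)=1$. So without symmetry, the unsigned sum does not even control the Jacobian of the signed one.
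\end{enumerate}
\end{example}

We shall therefore use a whole grid of positive weights,
\begin{equation}
\grid=\{1,\ldots,n+1\}^m .
\end{equation}
By Lagrange interpolation, the coefficients of a vector-valued polynomial $P$ on $\RR^m$ of degree at most $n$ are bounded by $C\max_{\alpha\in\grid}\|P(\alpha)\|$. Applying this to $P(\lambda+\varepsilon\,\cdot)$ gives
\begin{equation}\label{e:interp}
\max_{\beta\in\lambda+\varepsilon\grid}\|P(\beta)\|\geq c\,\varepsilon^n\max_{\alpha\in\grid}\|P(\alpha)\|\qquad(0<\varepsilon\leq1).
\end{equation}

With a family $(A_i)_{i\in I}$ of tame operators we associate the Radon measure
\begin{equation}
\mu(S)=\sum_{\alpha\in\grid}\big|(\Id+A_\alpha)(S)\big|=\sum_{\alpha\in\grid}\big|J_{A_\alpha}^{-1}(S)\big|.
\end{equation}
For an $n\times n$ matrix $M$, let $\mnr(M)$ be the vector of all $n\times n$ minors of $\binom{\Id}{M}$. Up to sign, its entries are $1$ and the minors of $M$ of all orders. Let $\TT$ be the set of matrices $T$ with $\|T-\Id\|\leq1/2$ in the operator norm. By the Cauchy--Binet formula,
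\begin{equation}
\det(T+M)=\ell_T\big(\mnr(M)\big),
\end{equation}
where $\ell_T$ is a linear functional that depends continuously on $T$.

The next result uses smoothing as in Alberti and Ambrosio \cite{AA}. The idea of bounding the determinant of a difference by determinants of positive combinations is taken from Pokorn\'y and Rataj \cite{PR}.

\begin{proposition}[Jacobians]\label{p:jac}
Let $(A_i)_{i\in I}$ be tame. Then there are uniformly bounded smooth monotone mappings $a_i^k\colon X\to X$, $k\in\mathbb N$, and polynomials $\beta\mapsto\jac_\beta(x)$ of degree at most $n$, whose coefficients are Borel functions of $x$ bounded by $C$, such that the following hold.
\begin{enumerate}
\item\label{jac1} If $k_l\to\infty$ and $x_l\to x$, then $\dist(a_i^{k_l}(x_l),A_ix)\to0$.
\item\label{jac2} The measures $\mu^k=\sum_{\alpha\in\grid}\det(\Id+Da^k_\alpha)\,\LL^n$ converge vaguely to $\mu$.
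\item\label{jac3} For every $\beta\in\RR^m$, we have $\|\mnr(Da^k_\beta)\|\,\LL^n\leq C\mu^k$, and $\mnr(Da^k_\beta)\,\LL^n\to\jac_\beta\,\mu$ vaguely.
\item\label{jac4} For $\mu$-almost every $x$ and all $T\in\TT$, we have $\sum_{\alpha\in\grid}\ell_T(\jac_\alpha(x))\geq2^{-n}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $a_i^k$ be the convolution of a Borel selection of $A_i$ with a smooth probability density supported in $\BB/k$.

\ref{jac1}: This holds because $A_i$ is upper semicontinuous with compact convex values.

\ref{jac2}: The mapping $\Id+a^k_\alpha$ is a diffeomorphism of $X$ that moves points by a bounded amount. By \ref{jac1}, its inverse converges pointwise to $J_{A_\alpha}$. Change variables and use dominated convergence.

\ref{jac3}: For a monotone matrix $M$, the matrix $\binom{\Id}{M}J_M=\binom{J_M}{\Id-J_M}$ has norm at most $1$. Hence $\|\mnr(M)\|\leq\det(\Id+M)$. By interpolation, the coefficients of the polynomial $\beta\mapsto\mnr(Da^k_\beta(x))$ are at most $C$ times the density of $\mu^k$. After passing to a subsequence, they converge vaguely to measures dominated by $C\mu$. The densities of these measures are the coefficients of $\jac_\beta$.

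\ref{jac4}: For monotone $M$ and $T\in\TT$, the identity $T+M=(\Id+(T-\Id)J_M)(\Id+M)$ gives $\det(T+M)\geq2^{-n}\det(\Id+M)$. Take $M=Da^k_\alpha$, sum over $\alpha$, and pass to the limit for a countable dense set of matrices $T$.
\end{proof}

\begin{remark}
Bounds on Jacobians do not by themselves control a range. For $n\geq2$ there are continuous mappings of class $W^{1,n}$ whose Jacobian vanishes almost everywhere and which map a segment onto a cube; see \cite{MM}. The next section supplies the missing pointwise information.
\end{remark}

\section{Enlargements and Cells}\label{s:cells}

In this section, $\delta>0$ and $h=\delta^2$. Let $M=\Id+A$, where $A$ is tame. The $\varepsilon$-\emph{enlargement} of Burachik, Iusem and Svaiter \cite{BIS} is the closed convex set
\begin{equation}
M^\varepsilon x=\menge{p\in X}{(\forall(a,a^*)\in\gr M)\ \scal{p-a^*}{x-a}\geq-\varepsilon}.
\end{equation}

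\begin{fact}[transportation formula]\label{f:transport}
{\rm (See \cite{BSS}.)}
Let $p_0\in M^{\varepsilon_0}x_0$, let $p_1\in M^{\varepsilon_1}x_1$, and let $t\in[0,1]$. Then
\begin{equation}
\varepsilon=(1-t)\varepsilon_0+t\varepsilon_1+t(1-t)\scal{p_1-p_0}{x_1-x_0}\geq0
\end{equation}
and $(1-t)p_0+tp_1\in M^\varepsilon((1-t)x_0+tx_1)$.
\end{fact}

Our basic tool is the width of the enlargement.

\begin{definition}[local norm]
For $x$ and $v$ in $X$, set
\begin{equation}
\|v\|_x=h^{-1}\sup\menge{\scal{p-p'}{v}}{p,p'\in M^hx}.
\end{equation}
\end{definition}

Let $s\geq1$. By Fact~\ref{f:transport}, shrinking $M^{sh}x$ by the factor $1/s$ about a point of $Mx$ gives a subset of $M^hx$. Therefore
\begin{equation}\label{e:width}
(\forall p,p'\in M^{sh}x)\quad\scal{p-p'}{v}\leq sh\|v\|_x .
\end{equation}

\begin{lemma}\label{l:norm}
Let $x,x',v,w$ be in $X$, let $p^\pm\in M(x\pm v)$, and let $q\in M(x+w)$. Then the following hold.
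\begin{enumerate}
\item\label{norm1} $4\|v\|/\delta\leq\|v\|_x\leq2+h^{-1}\scal{p^+-p^-}{v}$. In particular, $\|\cdot\|_x$ is a norm.
\item\label{norm2} If $\|v\|_x<1/2$, then $(p^++p^-)/2\in M^{5h/2}x$.
\item\label{norm3} If $\|v\|_x<1/2$ and $\|w\|_x<1/2$, then $\scal{p^+-q}{v-w}\leq13h$.
\item\label{norm4} If $\|x'-x\|_x\leq1/140$, then $34^{-1}\|\cdot\|_x\leq\|\cdot\|_{x'}\leq34\|\cdot\|_x$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{norm1}: Since $M-\Id$ is monotone, $Mx+2\delta\BB\subseteq M^hx$. This gives the lower bound. Every $p\in M^hx$ satisfies $\scal{p^-}{v}-h\leq\scal{p}{v}\leq\scal{p^+}{v}+h$, which gives the upper bound.

\ref{norm2}\&\ref{norm3}: Only maximal monotonicity is used here. After translating the graph and dividing $M$ by $h$, we may thus assume that $x=0$, $0\in M0$ and $h=1$. We claim that
\begin{equation}\label{e:radial}
\|v\|_0<1/2\ \text{ and }\ p\in Mv\quad\Rightarrow\quad\scal{p}{v}\leq5/2 .
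\end{equation}
The set $M^10$ is the polar of $S=\menge{a/(1+\scal{a}{a^*})}{(a,a^*)\in\gr M}$, and $0\in S$. By the bipolar theorem, the open unit ball of $\|\cdot\|_0$ lies in $\overline{\conv S}$, hence in $\conv S$. Thus $\pm u\in\conv S$ for $u=2v$. After assigning the missing weight to $(0,0)$, we obtain two finitely supported probability measures on $\gr M$, with barycentres of the form $(u,u^*)$ and $(-u,z^*)$, under each of which $\scal{a}{a^*}$ has mean at most $1$.

Average the monotonicity inequality over the product of the two measures, and over the product of the second with itself. This yields
\begin{equation}
\scal{u}{z^*}-\scal{u}{u^*}\leq2\quad\text{and}\quad-2\scal{u}{z^*}\leq2,
\end{equation}
so $\scal{u}{u^*}\geq-3$. Averaging $\scal{p-a^*}{v-a}\geq0$ over the first measure now gives $\scal{p}{v}\leq1-\scal{v}{u^*}\leq5/2$. This proves \eqref{e:radial}.

Item \ref{norm2} follows from \eqref{e:radial} and Fact~\ref{f:transport}. For \ref{norm3}, take $q^-\in M(-w)$. Monotonicity at $v$ and $-w$, together with \eqref{e:radial}, gives $\scal{p^+}{w}-\scal{q^-}{v}\geq-5$. By \ref{norm2} and \eqref{e:width}, $\scal{q+q^-}{v}\geq-5/2$. Hence $\scal{p^+}{w}+\scal{q}{v}\geq-15/2$, and so $\scal{p^+-q}{v-w}\leq5+15/2<13$.

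\ref{norm4}: Suppose that $\|x'-x\|_x<1/4$ and $\|v\|_x=1/4$. Item \ref{norm3} for the points $x'\pm v$, combined with \ref{norm1} at $x'$, yields $\|v\|_{x'}\leq17/2$. Thus $\|\cdot\|_{x'}\leq34\|\cdot\|_x$. Since $34/140<1/4$, we may then exchange $x$ and $x'$.
\end{proof}

Let $0<\kappa\leq1$. We say that $y\in X$ is \emph{$\kappa$-central at $x$} if
\begin{equation}\label{e:central}
(\forall(a,a^*)\in\gr M)\quad\scal{a^*-y}{a-x}\geq h\big(\kappa\|a-x\|_x-2\big).
\end{equation}
Equivalently, $y+w\in M^{2h}x$ whenever $\scal{w}{\cdot}\leq\kappa h\|\cdot\|_x$. Such a point $y$ determines both $x$ and the local norm up to constants.

\begin{lemma}\label{l:central}
Let $y$ be $\kappa$-central at $x$ and at $x'$. Then
\begin{equation}
\|M^{-1}y-x\|\leq\frac{\delta}{2\kappa},\qquad\|x'-x\|_x\leq\frac8\kappa,\qquad\|\cdot\|_{x'}\leq\frac{120}{\kappa^2}\|\cdot\|_x .
\end{equation}
\end{lemma}
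\begin{proof}
For the first inequality, take $(a,a^*)=(M^{-1}y,y)$ in \eqref{e:central} and use Lemma~\ref{l:norm}\ref{norm1}.

Next, choose $w$ with $\scal{w}{\cdot}\leq\kappa h\|\cdot\|_x$ and with equality at $x'-x$. Apply Fact~\ref{f:transport} with $t=1/2$ to $y+w\in M^{2h}x$ and $y\in M^{2h}x'$. We get $0\leq2h-\kappa h\|x'-x\|_x/4$, which is the second inequality.

Finally, let $\|v\|_x=1/4$ and $p^\pm\in M(x\pm v)$. Write \eqref{e:central} at $x'$ for the two pairs $(x\pm v,p^\pm)$ and add. By Lemma~\ref{l:norm}\ref{norm2}\&\ref{norm3} and \eqref{e:width},
\begin{equation}
h\big(2\kappa\|v\|_{x'}-4\big)\leq\scal{p^++p^--2y}{x-x'}+\scal{p^+-p^-}{v}\leq\frac{40h}{\kappa}+\frac{13h}{2}.
\end{equation}
Hence $\|v\|_{x'}\leq30/\kappa^2$.
\end{proof}

We now cover $X$ by ellipsoids, called \emph{cells}, on each of which every $A_i$ is a skew affine mapping plus a controlled error. They play the role of the Macbeath regions in \cite{ELR}. Their selection follows H\"ormander's treatment of slowly varying metrics \cite[Section~1.4]{Hormander}.

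\begin{theorem}[cell decomposition]\label{t:cells}
Let $(A_i)_{i\in I}$ be tame. Then there are countably many points $x_j$, symmetric positive definite matrices $L_j$ with $\|L_j\|\leq\delta$, vectors $p_{j,i}\in A_ix_j$, and skew matrices $K_{j,i}$ such that the following hold for $E_j(r)=x_j+rL_j\BB$.
\begin{enumerate}
\item\label{cell1} The sets $E_j(1)$ cover $X$, and no point lies in more than $C$ of the sets $E_j(2)$.
\item\label{cell2} The monotone operators
\begin{equation}
W_{j,i}\colon v\mapsto h^{-1}L_j\big(A_i(x_j+L_jv)-p_{j,i}\big)-K_{j,i}v
\end{equation}
map $2\BB$ into $C\BB$.
\item\label{cell3} Set $H_{j,\beta}=hL_j^{-1}(\Id+K_{j,\beta})$ and $V_j=\sum_{\alpha\in\grid}\det H_{j,\alpha}$. For every compact $S\subseteq X$,
\begin{equation}
\sum_{j\,:\,E_j(1)\cap S\neq\varnothing}V_j\leq C\mu(S+C\delta\BB).
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
Each operator $M_\alpha=\Id+A_\alpha$, $\alpha\in\grid$, has its own local norms. All summands of $M_\alpha$ are monotone, and corresponding weights for different $\alpha$ differ by a factor of at most $n+1$. So Lemma~\ref{l:norm}\ref{norm1}\&\ref{norm3} shows that, at each point, these norms agree up to a factor $C$. Let $\|\cdot\|_x$ be the one for $\alpha=(1,\ldots,1)$.

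\ref{cell1}: Set $\rho=1/280$ and $s=\rho/((34^2+1)\sqrt n)$. Choose a maximal family of pairwise disjoint balls $\menge{x}{\|x-x_j\|_{x_j}\leq s}$. By John's theorem, there are symmetric positive definite $L_j$ such that
\begin{equation}\label{e:john}
\rho\|v\|/\sqrt n\leq\|L_jv\|_{x_j}\leq\rho\|v\|.
\end{equation}
Lemma~\ref{l:norm}\ref{norm1} gives $\|L_j\|\leq\delta$. For any $x$, the ball of radius $s$ about $x$ for $\|\cdot\|_x$ meets one of the chosen balls. Comparing both norms with the norm at a common point, we obtain $\|x-x_j\|_{x_j}\leq(34^2+1)s$. Hence $x\in E_j(1)$.

Comparison of volumes gives the following \emph{packing property}. Given $z\in X$ and $b\geq1$, the number of indices $j$ such that $\|x_j-z\|_z\leq b$ and $b^{-1}\|\cdot\|_z\leq\|\cdot\|_{x_j}\leq b\|\cdot\|_z$ is bounded in terms of $n$ and $b$. By Lemma~\ref{l:norm}\ref{norm4}, this bounds the number of sets $E_j(2)$ that contain $z$.

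\ref{cell2}: Set $Fv=h^{-1}L_j(A_i(x_j+L_jv)-p_{j,i})$, so that $0\in F0$. Let $v,w\in2\BB$, $p\in Fv$ and $q\in Fw$. The other summands of $\Id+\sum_{l\in I}A_l$ are monotone with full domain, so Lemma~\ref{l:norm}\ref{norm3} gives $0\leq\scal{p-q}{v-w}\leq13$. The same bounds hold for $\scal{p}{v}$ and $\scal{q}{w}$. Hence
\begin{equation}
|\scal{p}{w}+\scal{q}{v}|\leq26.
\end{equation}
Let $Q$ be a matrix whose $l$-th column belongs to $Fe_l$, where $e_l$ is the $l$-th unit vector. Then $\|p+Q^{\mathsf T}v\|\leq C$ and $\|Q+Q^{\mathsf T}\|\leq C$. Take $K_{j,i}=(Q-Q^{\mathsf T})/2$.

\ref{cell3}: Fix $\alpha\in\grid$; centrality now refers to $M_\alpha$ and its local norms. For a given $j$, put $K=K_{j,\alpha}$ and
\begin{equation}\label{e:normalized}
\widetilde Mv=h^{-1}L_j\big(M_\alpha(x_j+L_jv)-x_j-p_{j,\alpha}\big).
\end{equation}
This change of variables turns $M_\alpha^{\varepsilon h}$ into $\widetilde M^\varepsilon$. By \ref{cell2} and $\|L_j^2\|\leq h$, we have $\widetilde Mv\subseteq Kv+C\BB$ for $v\in\BB$. The convex set $G=\widetilde M^10$ contains $0$, and by \eqref{e:john} its width in every direction is between $c$ and $C$. Thus $G\subseteq C\BB$, and $G$ contains a ball $g+4\gamma\BB$, where $\gamma>0$ depends only on $n$ and $m$.

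Let $t>0$ be small, depending only on $n$ and $m$. Let $v\in\BB$, $p\in\widetilde Mv$ and $w\in2\gamma\BB$. Then
\begin{equation}
g'=\frac{g+w-t(p-Kv)}{1-t}\in G,
\end{equation}
and $\scal{p-g'}{v}\leq C$ because $K$ is skew. By Fact~\ref{f:transport},
\begin{equation}
g+tKv+w=(1-t)g'+tp\in\widetilde M^2(tv).
\end{equation}
So each point of $g+tK\BB+\gamma\BB$ is the centre of a ball of radius $\gamma$ contained in some $\widetilde M^2(tv)$ with $v\in\BB$. Undo \eqref{e:normalized} and set
\begin{equation}
G_j=x_j+p_{j,\alpha}+hL_j^{-1}(g+tK\BB+\gamma\BB).
\end{equation}
On $E_j(1)$, all local norms are comparable with $\|L_j^{-1}\cdot\|$. Hence each point of $G_j$ is $\kappa$-central at some point of $E_j(1)$, where $\kappa$ depends only on $n$ and $m$.

Lemma~\ref{l:central} and the packing property now show that no point lies in more than $C$ of the sets $G_j$, and that $G_j\subseteq M_\alpha(x_j+C\delta\BB)$. Moreover, $|G_j|\geq c\det H_{j,\alpha}$, because $tK\BB+\gamma\BB\supseteq\min\{t,\gamma\}(\Id+K)\BB$. Summing over the cells that meet $S$ gives $\sum_j\det H_{j,\alpha}\leq C|M_\alpha(S+C\delta\BB)|$. It remains to sum over $\alpha$.
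\end{proof}

\section{Covering Numbers and Ranges with Multiplicity}\label{s:cover}

For $S\subseteq X$, write $\Gamma_\lambda(S)=\gr A_\lambda\cap(S\times X)$. Here is our first main result.

\begin{theorem}[covering theorem]\label{t:cover}
Let $(A_i)_{i\in I}$ be monotone and let $\lambda\in\RR^m$. Then the following hold.
\begin{enumerate}
\item\label{cov1} If the $A_i$ are tame, $S$ is compact and $\delta>0$, then
$\delta^nN(\Gamma_\lambda(S),\delta)\leq C\mu(S+C\delta\BB)$.
\item\label{cov2} If $0<\delta\leq r$, then the set
\begin{equation}
\menge{\big(x,\textstyle\sum_{i\in I}\lambda_ip_i\big)}{x\in r\BB\text{ and }(\forall i\in I)\ p_i\in A_ix\cap r\BB}
\end{equation}
can be covered by $C(r/\delta)^n$ balls of radius $\delta$. Its $\HH^n$-measure is thus at most $Cr^n$.
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{cov1}: Take the cells of Theorem~\ref{t:cells}. For a skew matrix $K$, both $(\Id+K)^{-1}$ and $(\Id+K)^{-1}K$ have norm at most $1$. Therefore
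\begin{equation}\label{e:box}
\Gamma_\lambda(E_j(2))\subseteq(x_j+2\delta\BB)\times(p_{j,\lambda}+CH_{j,\lambda}\BB)
\quad\text{and}\quad\delta\BB\subseteq H_{j,\lambda}\BB .
\end{equation}
Comparison of volumes, followed by interpolation of the polynomial $\beta\mapsto\det H_{j,\beta}$, yields
\begin{equation}\label{e:onecell}
\delta^nN\big(\Gamma_\lambda(E_j(2)),\delta\big)\leq C\det H_{j,\lambda}\leq CV_j .
\end{equation}
Now use Theorem~\ref{t:cells}\ref{cell1}\&\ref{cell3}.

\ref{cov2}: By Lemma~\ref{l:ext}, we may assume that the $A_i$ are tame with ranges in $2r\BB$. Then $\mu(Cr\BB)\leq Cr^n$, and \ref{cov1} applies.
\end{proof}

Scalar weights are as far as one can go.

\begin{example}[matrix weights]
Let $M$ be a matrix. Then $\gr(A+MB)$ has Hausdorff dimension at most $n$ for all monotone $A$ and $B$ if and only if $M\in\RR\,\Id$. Sufficiency follows from Theorem~\ref{t:cover}. If $M\notin\RR\,\Id$, choose $e$ such that $e$ and $Me$ are linearly independent, and let $A=B=\partial|\scal{e}{\cdot}|$. The graph then contains $\{e\}^\perp\times([-e,e]+[-Me,Me])$, which has dimension $n+1$.
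\end{example}

\begin{fact}[Eilenberg]\label{f:eilenberg}
{\rm (See \cite[2.10.25]{Federer}.)}
For every $\Gamma\subseteq X\times X$, the upper integral $\int^*\#\menge{x}{(x,p)\in\Gamma}\,dp$ is at most $\HH^n(\Gamma)$.
\end{fact}

\begin{theorem}[range with multiplicity]\label{t:range}
There is a constant $C_n$, depending only on $n$, such that for all monotone $(A_i)_{i\in I}$ and all $\lambda\in\RR^m$,
\begin{equation}\label{e:mult}
\int_X^*\#\big(A_\lambda^{-1}p\big)\,dp\leq C_n\,\Big|\conv\sum_{i\in I}|\lambda_i|\ran A_i\Big| .
\end{equation}
For almost every $p$, the inclusion $p\in A_\lambda x$ has at most countably many solutions, and at most finitely many if the sets $\ran A_i$ are bounded.
\end{theorem}
\begin{proof}
Grouping the terms by sign, we may assume that $A_\lambda=A-B$, where $A$ and $B$ have nonempty graphs. Let $Q=\conv(\ran A+\ran B)$. If $|Q|=+\infty$, then \eqref{e:mult} is trivial. If $|Q|=0$, then $\ran A$ and $\ran B$ lie in parallel hyperplanes, so $\ran(A-B)$ is a null set. In the remaining case, $Q$ is bounded and has nonempty interior.

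For an invertible matrix $L$, replacing $A$ and $B$ by $LAL^{\mathsf T}$ and $LBL^{\mathsf T}$ multiplies both sides of \eqref{e:mult} by $|\det L|$. By John's theorem and a translation, we may thus assume that $|Q|\geq|\BB|$ and that both ranges lie in $2n\BB$. For $t>0$, the operators $A(t\,\cdot)$ and $B(t\,\cdot)$ are monotone and have the same ranges as $A$ and $B$. Theorem~\ref{t:cover}\ref{cov2} and Fact~\ref{f:eilenberg}, applied to them, bound $\int^*\#(A_\lambda^{-1}p\cap t\BB)\,dp$ in terms of $n$ alone. Letting $t\to+\infty$ proves \eqref{e:mult}.

The last assertion follows by applying \eqref{e:mult} to the operators $x\mapsto A_ix\cap r\BB$, $r\in\mathbb N$.
\end{proof}

\begin{remark}
If the $A_i$ are maximally monotone, then $\sum_{i\in I}|\lambda_i|\ran A_i$ is nearly convex by \cite[Lemma~2.13]{BMW}, so the convex hull in \eqref{e:mult} may be omitted. The inverse of a monotone operator is at most single-valued almost everywhere (see \cite{AA}). Hence, in the setting of \eqref{e:BMW}, formula \eqref{e:mult} holds with equality and with constant $1$.
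\end{remark}

\section{Rectifiability}\label{s:rect}

\begin{definition}
A subset of a Euclidean space is \emph{$d$-rectifiable} (or countably $\HH^d$-rectifiable) if it is contained in the union of an $\HH^d$-null set and countably many Lipschitz images of $\RR^d$.
\end{definition}

This property passes to subsets, countable unions and Lipschitz images. It does not follow from a covering estimate, as self-similar Cantor sets show. We use three classical results.

\begin{fact}\label{f:density}
{\rm (See \cite[Theorem~6.9]{Mattila}.)}
Let $\nu$ be a Radon measure on a Euclidean space. Then the set of points $z$ with $\limsup_{r\downarrow0}r^{-d}\nu(B(z,r))=+\infty$ is $\HH^d$-null.
\end{fact}

\begin{fact}[Federer--Fleming]\label{f:FF}
{\rm (See \cite[Theorem~27.3]{Simon}.)}
Consider a sequence of integer multiplicity rectifiable $d$-currents without boundary in a Euclidean space, whose masses are uniformly bounded on each compact set. Then a subsequence converges weakly to a current
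\begin{equation}
\mathbf G(\omega)=\int_\Sigma\scal{\omega}{\tau}\,\vartheta\,d\HH^d,
\end{equation}
where $\Sigma$ is a $d$-rectifiable Borel subset of the support of $\mathbf G$, the field $\tau$ orients the approximate tangent spaces of $\Sigma$, and $\vartheta$ is locally integrable with strictly positive integer values.
\end{fact}

\begin{fact}[degree formula]\label{f:degree}
{\rm (See \cite[Chapter~1]{Deimling} and \cite[3.2.5]{Federer}.)}
Let $P\colon X\to X$ be smooth and let $U$ be an open ellipsoid. Then $\deg(P,U,\cdot)$ is integer-valued and locally constant off $P(\partial U)$, it vanishes off $P(\overline U)$, and every bounded continuous $\chi$ satisfies
\begin{equation}
\int_U\chi(Px)\det DP(x)\,dx=\int_X\chi(q)\deg(P,U,q)\,dq .
\end{equation}
\end{fact}

For a tame family, fix $a_i^k$ and $\jac_\beta$ as in Proposition~\ref{p:jac}. Let $D$ be the Borel set of points at which every $A_i$ is single-valued. The mapping $\Phi_\lambda\colon x\mapsto(x,A_\lambda x)$ is continuous on $D$. Let $\nu_\lambda$ be the image under $\Phi_\lambda$ of the restriction of $\mu$ to $D$.

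Fact~\ref{f:FF} will take care of the part of the graph where $\jac_\lambda\neq0$. The heart of the matter is that the graph collapses where $\jac_\lambda=0$. To prove this we perturb the weights, so that the Jacobian stays small but acquires a fixed sign. Degree theory then forces most of a cell to be mapped close to the image of its boundary.

\begin{proposition}[collapse]\label{p:collapse}
Let $(A_i)_{i\in I}$ be tame and let $\lambda\in\RR^m$. Then, for $\mu$-almost every $x\in D$ with $\jac_\lambda(x)=0$,
\begin{equation}
\limsup_{r\downarrow0}r^{-n}\nu_\lambda\big(B(\Phi_\lambda x,r)\big)=+\infty .
\end{equation}
\end{proposition}
\begin{proof}
Suppose not. By inner regularity and Lusin's theorem, there is a compact set $Z\subseteq D$ with $\mu(Z)>0$ on which $\jac_\lambda=0$, Proposition~\ref{p:jac}\ref{jac4} holds, the coefficients of $\jac_\beta$ are continuous, and $r^{-n}\nu_\lambda(B(\Phi_\lambda x,r))$ is uniformly bounded for $r$ below a fixed threshold. A ball that meets $\Phi_\lambda(Z)$ lies in a ball of twice the radius centred on $\Phi_\lambda(Z)$. Hence
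\begin{equation}\label{e:growth}
(\forall z\in X\times X)(\forall r>0)\quad\mu\menge{x\in Z}{\Phi_\lambda x\in B(z,r)}\leq Cr^n .
\end{equation}
We use four small positive numbers $\theta,\varepsilon,\eta,\delta$, each chosen sufficiently small in terms of the preceding ones. In this proof, $c$ and $C$ may depend on the operators, on $\lambda$ and on $Z$, but not on these four numbers.

\emph{Step 1: Choice of a cell.}
Take the cells at scale $\delta$, and sum over those $j$ for which $E_j(1)$ meets $Z$. Since $Z$ is compact and $\delta$ is small, Theorem~\ref{t:cells} gives
\begin{equation}
\sum_jV_j\leq C\mu(Z),\qquad\sum_j\mu(E_j(2)\smallsetminus Z)\leq\eta\mu(Z),\qquad\sum_j\mu(Z\cap E_j(1))\geq\mu(Z).
\end{equation}
So some $j$ satisfies $V_j+\eta^{-1}\mu(E_j(2)\smallsetminus Z)\leq C\mu(Z\cap E_j(1))$. Fix this $j$, and drop it from all symbols except $x_j$. By \eqref{e:growth} and \eqref{e:onecell}, $\mu(Z\cap E(2))\leq C\det H_\lambda\leq CV$. Altogether,
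\begin{equation}\label{e:goodcell}
cV\leq\mu(Z\cap E(1))\leq\mu(Z\cap E(2))\leq CV,\qquad\mu(E(2)\smallsetminus Z)\leq C\eta V,
\end{equation}
and $cV\leq\det H_\lambda\leq CV$.

Set $R_\beta=(\Id+K_\beta)^{-1}$ and $\Delta(\beta)=\det H_\beta/\det H_\lambda$. By Cramer's rule, $\Delta(\beta)$ and $\Delta(\beta)R_\beta$ are polynomials in $\beta$ of degree at most $n$. Both are bounded by $C$ on $\grid$, so their coefficients are bounded by $C$. Since $\Delta(\lambda)=1$,
\begin{equation}\label{e:Rbeta}
(\forall\beta\in\lambda+\varepsilon\grid)\quad cV\leq\det H_\beta\leq CV\quad\text{and}\quad\|R_\beta-R_\lambda\|\leq C\varepsilon .
\end{equation}
For $T\in\TT$, define $P_\beta x=H_\beta^{-1}\big(T(x-x_j)+A_\beta x-p_\beta\big)$. Then
\begin{equation}\label{e:P}
P_\beta(x_j+Lv)=v+R_\beta\big((h^{-1}LTL-\Id)v+W_\beta v\big).
\end{equation}
By \eqref{e:Rbeta} and Theorem~\ref{t:cells}\ref{cell2},
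\begin{equation}\label{e:close}
(\forall\beta\in\lambda+\varepsilon\grid)(\forall x\in Z\cap E(2))\quad\|P_\beta x-P_\lambda x\|\leq C\varepsilon\leq\theta .
\end{equation}
Let $\sigma$ be the restriction of $\mu/V$ to $Z\cap E(1)$. Its total mass is between $c$ and $C$.

\emph{Step 2: Choice of $T$.}
We average as in Kaufman's proof \cite{Kaufman} of the projection theorem. Let $T$ be uniformly distributed in $\TT$, and put $\Omega=\theta H_\lambda\BB$. Then $|\Omega|\leq C\theta^nV$ and, by \eqref{e:box}, $\theta\delta\BB\subseteq\Omega$. Fix $x\in Z\cap E(1)$. We estimate the expected $\mu$-measure of the set of $x'\in Z\cap E(1)$ with $\|P_\lambda x'-P_\lambda x\|\leq\theta$, that is, with
\begin{equation}\label{e:event}
T(x'-x)+A_\lambda x'-A_\lambda x\in\Omega .
\end{equation}

If $\|x'-x\|\leq\theta\delta$, then \eqref{e:event} implies $\Phi_\lambda x'\in\Phi_\lambda x+(\theta\delta\BB\times3\Omega)$. This set is covered by $C|\Omega|(\theta\delta)^{-n}$ balls of radius $\theta\delta$. By \eqref{e:growth}, such points contribute at most $C|\Omega|$.

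If $r<\|x'-x\|\leq2r$, then the random vector $T(x'-x)$ lies in $3r\BB$ and has density at most $Cr^{-n}$. By Fubini's theorem and \eqref{e:growth}, such points contribute at most
\begin{equation}
Cr^{-n}\int_\Omega\mu\menge{x'\in Z}{\|x'-x\|\leq2r,\ \|A_\lambda x'-A_\lambda x-w\|\leq3r}\,dw\leq C|\Omega| .
\end{equation}
Since $\|x'-x\|\leq2\delta$, only $C\log(1/\theta)$ dyadic values of $r$ are needed. After integrating over $x$, we can fix $T\in\TT$ such that
\begin{equation}\label{e:energy}
(\sigma\otimes\sigma)\menge{(x,x')}{\|P_\lambda x-P_\lambda x'\|\leq\theta}\leq C\theta^n\log(1/\theta).
\end{equation}

\emph{Step 3: Choice of the weights.}
Take $x_0\in Z\cap E(1)$. By Proposition~\ref{p:jac}\ref{jac4} and \eqref{e:interp}, there is $\beta\in\lambda+\varepsilon\grid$ such that the function $f=\ell_T(\jac_\beta)$ satisfies $|f(x_0)|\geq c\varepsilon^n$. The coefficients of $\jac_\beta$ are uniformly continuous on $Z$, the number $\delta$ is small, and $\jac_\lambda=0$ on $Z$. Therefore
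\begin{equation}\label{e:sign}
\text{on $Z\cap E(2)$, the function $f$ has constant sign and $c\varepsilon^n\leq|f|\leq C\varepsilon$.}
\end{equation}

\emph{Step 4: Choice of a boundary.}
Apply Theorem~\ref{t:cover}\ref{cov2} to the monotone operators $W_i$. The graph of $W_\beta$ over $2\BB$ is covered by $C\theta^{-n}$ balls of radius $\theta$. Each ball meets the cylinder $\menge{(v,w)}{\|v\|=r}$ only for $r$ in an interval of length $2\theta$. So, for all $r$ in a subset of $\left]1,2\right[$ of measure at least $1/2$, at most $C\theta^{1-n}$ balls meet this cylinder. Choose such an $r$ with $\mu(\partial E(r))=0$, and set
\begin{equation}
U=\inte E(r)\quad\text{and}\quad Y=P_\beta(\partial U).
\end{equation}
By \eqref{e:P}, $N(Y,\theta)\leq C\theta^{1-n}$. Hence $Y+4\theta\BB$ splits into $C\theta^{1-n}$ Borel sets of diameter at most $\theta$. Now \eqref{e:close}, the Cauchy--Schwarz inequality and \eqref{e:energy} give
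\begin{equation}\label{e:near}
\sigma\{P_\beta\in Y+3\theta\BB\}\leq\sigma\{P_\lambda\in Y+4\theta\BB\}\leq C\sqrt{\theta\log(1/\theta)} .
\end{equation}

\emph{Step 5: Smooth approximation.}
Define $P^k$ like $P_\beta$, with $a^k_\beta$ in place of $A_\beta$. Then $\det H_\beta\det DP^k=\ell_T(\mnr(Da^k_\beta))$. By Proposition~\ref{p:jac}\ref{jac1}, $P^k(\partial U)\subseteq Y+\theta\BB$ for large $k$. We claim that every continuous $\chi\colon X\to[0,1]$ satisfies
\begin{equation}\label{e:limit}
\limsup_{k\to\infty}\Big|\det H_\beta\int_X\chi(q)\deg(P^k,U,q)\,dq-\int_{Z\cap U}\chi(P_\beta)f\,d\mu\Big|\leq C\eta V .
\end{equation}
Indeed, extend $\chi\circ P_\beta$ from $Z$ to a continuous $\psi\colon X\to[0,1]$. Since $\mu(\partial U)=0$, Proposition~\ref{p:jac}\ref{jac2}\&\ref{jac3} yields
\begin{equation}
\det H_\beta\int_U\psi\det DP^k\,dx\to\int_U\psi f\,d\mu .
\end{equation}
By \eqref{e:goodcell}, the set $U\smallsetminus Z$ contributes at most $C\eta V$ to the limit. Given $s>0$, Proposition~\ref{p:jac}\ref{jac1} and compactness provide an open set $O\supseteq Z$ on which $|\chi\circ P^k-\psi|\leq s$ for all large $k$. Thus
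\begin{equation}
\limsup_{k\to\infty}\int_U|\chi\circ P^k-\psi|\,d\mu^k\leq s\mu(\overline U)+\mu(\overline U\smallsetminus O)\leq s\mu(\overline U)+C\eta V .
\end{equation}
Let $s\downarrow0$ and use Fact~\ref{f:degree} to obtain \eqref{e:limit}.

\emph{Step 6: The degree vanishes away from $Y$.}
Suppose that for infinitely many $k$ there is $q_k\notin Y+2\theta\BB$ with $\deg(P^k,U,q_k)\neq0$. The $q_k$ are bounded, so we may assume that $q_k\to q$. For large $k$, the degree is then a nonzero constant on $B(q,\theta/2)$. Apply \eqref{e:limit} to a function $\chi$ supported in this ball with $\int\chi\geq c\theta^n$. In view of \eqref{e:goodcell}, \eqref{e:Rbeta} and \eqref{e:sign}, we get $c\theta^n\leq C(\varepsilon+\eta)$. This is false for small $\varepsilon$ and $\eta$.

Hence $\deg(P^k,U,\cdot)=0$ off $Y+2\theta\BB$ for all large $k$. Apply \eqref{e:limit} again, now with $\chi=0$ on $Y+2\theta\BB$ and $\chi=1$ off $Y+3\theta\BB$. The first integral vanishes. By \eqref{e:sign} there is no cancellation in the second, so
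\begin{equation}\label{e:far}
\sigma\{P_\beta\notin Y+3\theta\BB\}\leq C\eta\varepsilon^{-n}.
\end{equation}
Adding \eqref{e:near} and \eqref{e:far} gives $c\leq\sigma(X)\leq C\sqrt{\theta\log(1/\theta)}+C\eta\varepsilon^{-n}$. This contradicts the choice of $\theta$ and $\eta$.
\end{proof}

Points of multivaluedness are handled by lowering the dimension. Write $x=(x',x_n)\in\RR^{n-1}\times\RR$. The second part of the next lemma goes back to Zaj\'i\v{c}ek \cite{Zajicek}.

\begin{lemma}[slices]\label{l:slice}
Let $A$ be monotone with bounded range. Then the following hold.
\begin{enumerate}
\item For $s\in\RR$, the operator $A[s]\colon x'\mapsto\menge{p'}{(\exists x_n\in\RR)\ (p',s)\in A(x',x_n)}$ is monotone on $\RR^{n-1}$.
\item For $s_0<s_1$, there is a Lipschitz function $g\colon\RR^{n-1}\to\RR$ such that $x_n=g(x')$ whenever $Ax$ contains points with last coordinates $s_0$ and $s_1$.
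\end{enumerate}
\end{lemma}
\begin{proof}
(i) is clear. For (ii), let $x$ and $y$ be two such points with $x_n\geq y_n$. Take $(p',s_0)\in Ax$ and $(q',s_1)\in Ay$. Monotonicity gives $(s_1-s_0)(x_n-y_n)\leq\|p'-q'\|\,\|x'-y'\|$. So $x_n$ is a Lipschitz function of $x'$, and this function extends to $\RR^{n-1}$.
\end{proof}

We come to the main result. Its proof is an induction on the dimension, for which we must let the weights vary.

\begin{theorem}[graphs of signed sums]\label{t:main}
Let $(A_i)_{i\in I}$ be monotone operators on $X$. Then the following hold.
\begin{enumerate}
\item\label{main1} For every $\lambda\in\RR^m$, the graph of $\sum_{i\in I}\lambda_iA_i$ is $n$-rectifiable.
\item\label{main2} For every $d\geq0$ and every affine mapping $\lambda\colon\RR^d\to\RR^m$, the set
\begin{equation}
\Theta=\menge{(x,\xi,p)\in X\times\RR^d\times X}{p\in A_{\lambda(\xi)}x}
\end{equation}
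is $(n+d)$-rectifiable.
\end{enumerate}
\end{theorem}
\begin{proof}
Item \ref{main1} is the case $d=0$ of \ref{main2}. We prove \ref{main2} by induction on $n$, for all $m$ and $d$ at once. The case $n=0$ is trivial, so let $n\geq1$. By Lemma~\ref{l:ext} and a countable exhaustion, we may assume that the $A_i$ are tame. For $S\subseteq X\times\RR^d$, let $\Theta(S)$ be the part of $\Theta$ above $S$. Constants may now depend on the operators, on the mapping $\lambda$, and on a bound for $\xi$.

\emph{Step 1: Null sets.}
We claim that
\begin{equation}\label{e:N}
(\mu\otimes\LL^d)(S)=0\quad\Rightarrow\quad\HH^{n+d}(\Theta(S))=0 .
\end{equation}
Let $Q_1\times Q_2$ be a closed cube in $X\times\RR^d$. Divide $Q_2$ into cubes of side $\delta$. Above each of them, $\Theta(Q_1\times Q_2)$ lies within distance $C\delta$ of a copy of $\Gamma_{\lambda(\xi)}(Q_1)$, where $\xi$ is the centre of the small cube. Theorem~\ref{t:cover}\ref{cov1}, with $\delta\downarrow0$, gives
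\begin{equation}
\HH^{n+d}(\Theta(Q_1\times Q_2))\leq C\mu(Q_1)\LL^d(Q_2).
\end{equation}
A bounded null set lies in bounded open sets of arbitrarily small measure. Each such open set is a countable union of closed dyadic cubes with overlap at most $2^{n+d}$. This proves \eqref{e:N}.

\emph{Step 2: The part above $D$.}
Regard the graphs of the smooth mappings $(x,\xi)\mapsto a^k_{\lambda(\xi)}(x)$ as currents without boundary. The derivatives in $\xi$ are uniformly bounded. So, by Laplace expansion, the area elements are at most $C\|\mnr(Da^k_{\lambda(\xi)}(x))\|$. By Proposition~\ref{p:jac}\ref{jac2}\&\ref{jac3}, the masses are locally uniformly bounded. Let $\mathbf G$ and $\Sigma$ be given by Fact~\ref{f:FF}. Proposition~\ref{p:jac}\ref{jac1} shows that $\Sigma\subseteq\Theta$.

Let $\omega$ be a coordinate $n$-form in the variables $(x,p)$, and let $\jac^\omega_\beta$ be the corresponding entry of $\jac_\beta$. The variable $p$ stays bounded on all our graphs while $\xi$ does. So, for every smooth $\varphi(x,\xi)$ with compact support, Proposition~\ref{p:jac}\ref{jac3} yields
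\begin{equation}
\mathbf G(\varphi\,\omega\wedge d\xi)=\iint\varphi(x,\xi)\,\jac^\omega_{\lambda(\xi)}(x)\,d\mu(x)\,d\xi .
\end{equation}
Thus the measure $\jac_{\lambda(\xi)}(x)\,d\mu\,d\xi$ is the projection of a measure concentrated on $\Sigma$. For $x\in D$, put $\Psi(x,\xi)=(x,\xi,A_{\lambda(\xi)}x)$, and let
\begin{equation}
S=\menge{(x,\xi)\in D\times\RR^d}{\Psi(x,\xi)\notin\Sigma}.
\end{equation}
No point of $\Sigma$ lies above the Borel set $S$. Hence $\jac_{\lambda(\xi)}(x)=0$ for $(\mu\otimes\LL^d)$-almost every $(x,\xi)\in S$.

Let $\nu$ be the image under $\Psi$ of the restriction of $\mu\otimes\LL^d$ to $D\times\RR^d$. This is a Radon measure. Since $\Psi$ is Lipschitz in $\xi$, uniformly in $x$,
\begin{equation}
\nu\big(B(\Psi(x,\xi),Cr)\big)\geq r^d\,\nu_{\lambda(\xi)}\big(B(\Phi_{\lambda(\xi)}x,r)\big).
\end{equation}
By Proposition~\ref{p:collapse} and Fubini's theorem, $\nu$ has infinite upper $(n+d)$-density at $\Psi(x,\xi)$ for almost every $(x,\xi)\in S$. Fact~\ref{f:density} and \eqref{e:N} now give
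\begin{equation}\label{e:carried}
\HH^{n+d}\big(\Theta(D\times\RR^d)\smallsetminus\Sigma\big)=\HH^{n+d}(\Psi(S))=0 .
\end{equation}

\emph{Step 3: The part above $X\smallsetminus D$.}
Let $x\notin D$ and $p=\sum_{i\in I}\lambda_i(\xi)p_i$, where $p_i\in A_ix$. Some $A_lx$ contains a nondegenerate segment. Up to a permutation of the coordinates, it therefore contains a segment $[y_0,y_1]$ whose endpoints have rational last coordinates $s_0<s_1$. For each $i$, choose a point $z_i\in p_i+[y_0,y_1]\subseteq(A_i+A_l)x$ whose last coordinate $t_i$ is rational. Then
\begin{equation}
p=\sum_{i\in I}\lambda_i(\xi)(z_i-y_0)+\zeta(y_1-y_0)\quad\text{for some }\zeta\in\RR .
\end{equation}
There are only countably many choices of the permutation, of $l$, and of the rational numbers, so we may fix them.

The last coordinate of $p$ is now a fixed affine function $\pi(\xi,\zeta)$. The vector $p'$ is a combination, with weights affine in $(\xi,\zeta)$, of values at $x'$ of the monotone operators $(A_i+A_l)[t_i]$, $A_l[s_0]$ and $A_l[s_1]$. By the induction hypothesis, $(x',\xi,\zeta,p')$ lies in a fixed set that is rectifiable of dimension $(n-1)+(d+1)$. With $g$ as in Lemma~\ref{l:slice}, the point $(x,\xi,p)$ lies in the image of this set under the Lipschitz mapping
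\begin{equation}
(x',\xi,\zeta,p')\mapsto\big((x',g(x')),\ \xi,\ (p',\pi(\xi,\zeta))\big).
\end{equation}
Hence $\Theta((X\smallsetminus D)\times\RR^d)$ is $(n+d)$-rectifiable. Together with \eqref{e:carried}, this completes the induction.
\end{proof}

The theorem also says something about a single operator: it limits the directions in which solutions can fail to be unique. This is a monotone counterpart of the results of \cite{ELR} and \cite[Theorem~A]{FPR} on segments in the boundary of a convex body.

\begin{corollary}[directions of nonuniqueness]
Let $A$ be monotone, for instance firmly nonexpansive. Then the set of pairs $(p,e)$, where $\|e\|=1$ and $A^{-1}p$ contains a nondegenerate segment parallel to $e$, is $(n-1)$-rectifiable.
\end{corollary}
\begin{proof}
By a countable decomposition and a permutation of coordinates, it suffices to consider $B\colon p\mapsto A^{-1}p\cap r\BB$ and segments whose endpoints have fixed last coordinates $s_0<s_1$. By Lemma~\ref{l:slice}, $p=(p',g(p'))$. Moreover, $\pm e$ is the normalization of $(w,s_1-s_0)$ for some $w\in(B[s_1]-B[s_0])p'$. Apply Theorem~\ref{t:main}\ref{main1} in dimension $n-1$.
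\end{proof}

\begin{remark}
For subdifferentials, Theorem~\ref{t:cover} recovers the finiteness of the Minkowski content proved in \cite{FPR}. Theorem~\ref{t:main} applies in particular to the Clarke subdifferential of a difference $f-g$ of convex functions, which is contained in $\partial f-\partial g$. Since no symmetry is required, both theorems apply equally to differences of saddle operators of convex-concave functions. We do not know whether the exceptional null set in Theorem~\ref{t:main} can be dispensed with when $n\geq2$.
\end{remark}

\section{Stable Values and Near Equality}\label{s:stable}

A nearly convex set differs from its interior by a null set. We show that this consequence of Minty's range theorem survives for signed sums of continuous operators. Differentiability almost everywhere is of no help here: already on the real line, a continuous monotone function may take almost all of its values on a null set.

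The \emph{index} of an isolated solution $x$ of $Ax=p$ is $\deg(A,U,p)$ for small balls $U$ about $x$. If it is nonzero, then $A$ maps neighbourhoods of $x$ onto neighbourhoods of $p$, and the solution persists under uniformly small continuous perturbations of $A$.

\begin{theorem}[almost every value is stable]\label{t:sard}
Let $(A_i)_{i\in I}$ be continuous monotone mappings from $X$ to $X$, and let $\lambda\in\RR^m$. Then, for almost every $p\in X$, every solution of $A_\lambda x=p$ is isolated and has nonzero index. In particular,
\begin{equation}
\big|\ran A_\lambda\smallsetminus\inte\ran A_\lambda\big|=0 .
\end{equation}
\end{theorem}
\begin{proof}
It suffices to consider solutions in a fixed open ball $O$. Extend each $A_i|_O$ to a tame operator. If $q$ is a value of the extension at $x\in O$, then $\scal{A_i(x+tv)-q}{v}\geq0$ for every $v$ and all small $t>0$. Hence $q=A_ix$. We may thus work with the extensions, for which $O\subseteq D$.

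Let $\mathbf G$, $\Sigma$, $\tau$ and $\vartheta$ be as in Step~2 of the proof of Theorem~\ref{t:main}, with $d=0$, and write $dp$ for the volume form of the second factor. By Theorem~\ref{t:cover} and \eqref{e:carried}, $\HH^n(\Gamma_\lambda(O))<+\infty$ and $\HH^n(\Gamma_\lambda(O)\smallsetminus\Sigma)=0$. Now use Fact~\ref{f:eilenberg} and the area formula on $\Sigma$ (see \cite[3.2.22]{Federer}). For almost every $p$, the set $\Gamma_\lambda(O)\cap(X\times\{p\})$ is finite and consists of points of $\Sigma$ at which $\scal{dp}{\tau}\neq0$.

Let $U$ be an open ball with rational centre and radius such that $\overline U\subseteq O$. Let $\chi$ be smooth with compact support in $X\smallsetminus A_\lambda(\partial U)$. The form $1_U(x)\chi(p)\,dp$ agrees with a smooth form near the graph, and $a^k_\lambda\to A_\lambda$ uniformly on $\overline U$. By Fact~\ref{f:degree},
\begin{equation}
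\int_X\chi(p)\deg(A_\lambda,U,p)\,dp=\lim_{k}\int_U\chi(a^k_\lambda)\det Da^k_\lambda\,dx=\mathbf G(1_U\,\chi\,dp).
\end{equation}
Applying the area formula to the right-hand side, we find that
\begin{equation}
\deg(A_\lambda,U,p)=\sum_{z\in\Sigma\cap(U\times\{p\})}\vartheta(z)\operatorname{sgn}\scal{dp}{\tau(z)}
\end{equation}
for almost every $p\notin A_\lambda(\partial U)$. There are countably many such balls, so one null set of exceptional values serves for all of them. Choosing $U$ to isolate a given solution $x$, we see that its index is $\pm\vartheta(x,p)\neq0$.
\end{proof}

Formula \eqref{e:BMW} itself fails for negative weights, as $A-A=0$ shows for single-valued $A$. For bounded ranges, what remains true is that the \emph{signed} number of solutions depends only on the near equality classes of the ranges. The exceptional set below is a hedgehog in the sense of \cite{LLR}, and $\sigma_Q$ denotes the support function of $Q$.

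\begin{corollary}[near equality for signed sums]\label{c:near}
Let $(A_i)_{i\in I}$ and $(B_i)_{i\in I}$ be continuous monotone mappings from $X$ to $X$ with bounded ranges such that $\ran A_i\approx\ran B_i$ for every $i\in I$. Let $\lambda\in\RR^m$, and set
\begin{equation}
Q_i=\overline{\ran A_i}\quad\text{and}\quad\Xi=\bigcup_{u\neq0}\ \sum_{i\in I}\lambda_i\,\partial\sigma_{Q_i}(u).
\end{equation}
Then the following hold.
\begin{enumerate}
\item\label{near1} $\Xi$ is a compact null set.
\item\label{near2} If $p\notin\Xi$, then $A_\lambda^{-1}p$ and $B_\lambda^{-1}p$ are compact, and $\deg(A_\lambda,U,p)=\deg(B_\lambda,U,p)$ for all large balls $U$ about $0$.
\item\label{near3} For almost every $p$, each of the equations $A_\lambda x=p$ and $B_\lambda x=p$ has finitely many solutions, all of nonzero index, and the two sums of indices agree.
\end{enumerate}
\end{corollary}
\begin{proof}
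\ref{near1}: The operators $\partial\sigma_{Q_i}$ are tame and constant on open rays from the origin. So $\Xi$ is compact, and their signed sum attains each point of $\Xi$ infinitely often. Apply Theorem~\ref{t:range}.

\ref{near2}: Let $\|x_k\|\to+\infty$ and $x_k/\|x_k\|\to u$. Divide $\scal{A_ix_k-A_iy}{x_k-y}\geq0$ by $\|x_k\|$. We see that every cluster point of $(A_ix_k)$ maximizes $\scal{\cdot}{u}$ on $Q_i$, so it lies in the convex set $\partial\sigma_{Q_i}(u)$. The same holds for $B_i$. Hence, for $p\notin\Xi$, the solutions of $(1-t)A_\lambda x+tB_\lambda x=p$ are bounded uniformly in $t\in[0,1]$. Use the homotopy invariance of the degree.

\ref{near3}: Combine \ref{near1}, \ref{near2} and Theorem~\ref{t:sard}.
\end{proof}

\begin{remark}[positive weights]
Suppose in Corollary~\ref{c:near} that all weights are positive and that $Q=\sum_{i\in I}\lambda_iQ_i$ has nonempty interior. Then $\Xi$ is the boundary of $Q$. For $p\in\inte Q$, the proof of \ref{near2} shows that $\scal{A_\lambda x-p}{x}>0$ when $\|x\|$ is large, so the degree equals $1$. Thus $\inte Q\subseteq\ran A_\lambda\subseteq Q$, and we recover \eqref{e:BMW} in this case.
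\end{remark}

\begin{thebibliography}{99}
\small

\bibitem{AA} G.~Alberti and L.~Ambrosio, A geometrical approach to monotone functions in $\RR^n$, \emph{Math. Z.} 230 (1999), 259--316.

\bibitem{BC} H.H.~Bauschke and P.L.~Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, second edition, Springer, 2017.

\bibitem{BMW} H.H.~Bauschke, S.M.~Moffat, and X.~Wang, Near equality, near convexity, sums of maximally monotone operators, and averages of firmly nonexpansive mappings, \emph{Math. Program.} 139 (2013), 55--70. Numbering as in arXiv:1105.0029.

\bibitem{BM} H.H.~Bauschke and W.M.~Moursi, On the minimal displacement vector of compositions and convex combinations of nonexpansive mappings, \emph{Found. Comput. Math.} 20 (2020), 1653--1666.

\bibitem{BH} H.~Br\'ezis and A.~Haraux, Image d'une somme d'op\'erateurs monotones et applications, \emph{Israel J. Math.} 23 (1976), 165--186.

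\bibitem{Bui} M.N.~B\`ui, On a lemma by Br\'ezis and Haraux, arXiv:2501.11662.

\bibitem{BIS} R.S.~Burachik, A.N.~Iusem, and B.F.~Svaiter, Enlargement of monotone operators with applications to variational inequalities, \emph{Set-Valued Anal.} 5 (1997), 159--180.

\bibitem{BSS} R.S.~Burachik, C.A.~Sagastiz\'abal, and B.F.~Svaiter, $\varepsilon$-enlargements of maximal monotone operators: theory and applications, in \emph{Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods}, Kluwer, 1999, 25--43.

\bibitem{Deimling} K.~Deimling, \emph{Nonlinear Functional Analysis}, Springer, 1985.

\bibitem{ELR} G.~Ewald, D.G.~Larman, and C.A.~Rogers, The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space, \emph{Mathematika} 17 (1970), 1--20.

\bibitem{Federer} H.~Federer, \emph{Geometric Measure Theory}, Springer, 1969.

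\bibitem{FPR} J.H.G.~Fu, D.~Pokorn\'y, and J.~Rataj, Kinematic formulas for sets defined by differences of convex functions, \emph{Adv. Math.} 311 (2017), 796--832; arXiv:1505.03388.

\bibitem{Hormander} L.~H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, Springer, 1983.

\bibitem{Kaufman} R.~Kaufman, On Hausdorff dimension of projections, \emph{Mathematika} 15 (1968), 153--155.

\bibitem{LLR} R.~Langevin, G.~Levitt, and H.~Rosenberg, H\'erissons et multih\'erissons, \emph{Banach Center Publ.} 20 (1988), 245--253.

\bibitem{MM} J.~Mal\'y and O.~Martio, Lusin's condition (N) and mappings of the class $W^{1,n}$, \emph{J. Reine Angew. Math.} 458 (1995), 19--36.

\bibitem{Mattila} P.~Mattila, \emph{Geometry of Sets and Measures in Euclidean Spaces}, Cambridge University Press, 1995.

\bibitem{Minty61} G.J.~Minty, On the maximal domain of a ``monotone'' function, \emph{Michigan Math. J.} 8 (1961), 135--137.

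\bibitem{Minty62} G.J.~Minty, Monotone (nonlinear) operators in Hilbert space, \emph{Duke Math. J.} 29 (1962), 341--346.

\bibitem{PZ} D.~Pavlica and L.~Zaj\'i\v{c}ek, On the directions of segments and $r$-dimensional balls on a convex surface, \emph{J. Convex Anal.} 14 (2007), 149--167.

\bibitem{PR} D.~Pokorn\'y and J.~Rataj, Normal cycles and curvature measures of sets with d.c.\ boundary, \emph{Adv. Math.} 248 (2013), 963--985.

\bibitem{Simon} L.~Simon, \emph{Lectures on Geometric Measure Theory}, Australian National University, 1983.

\bibitem{Zajicek} L.~Zaj\'i\v{c}ek, On the points of multiplicity of monotone operators, \emph{Comment. Math. Univ. Carolin.} 19 (1978), 179--189.

\end{thebibliography}

\end{document}
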